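# How many chains does Metropolis coupling need when the temperature spacings are random?

Claude

*Autonomous unpublished manuscript*

## 1 Algorithm

We consider sampling a product density $f_d(x)=\prod_{i=1}^d f(x^{(i)})$, possibly multimodal, with the help of heated copies of it. Metropolis-coupled MCMC ($MC^3$; Geyer (1991) [2]) needs no normalizing constants, but it needs many chains. Atchadé et al (2011) [3] found that the inverse temperature spacings should be of order $d^{-1/2}$, so that order $\sqrt d$ chains are run. The non-reversible version of Syed et al (2022) [4] changes the best spacing only by a constant factor (Roberts and Rosenthal (2025) [5]).

The $RMC^3$ and $RTMC^3$ algorithms of [1] make the spacings random, and we ask how many chains this can save. We show that if the spacings keep moving during the run, order $\log d$ chains suffice, provided the local updates decorrelate $\log f_d$. No normalizing constants and no adaptation are used. For densities with a zero-free normalizing function, and within the class of samplers defined next, we also find the exact constant in front of $\log d$.

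Fix the smallest inverse temperature $b\in(0,1)$. Put $Z(\beta)=\int f^\beta$ and $\psi=\log Z$, and assume that $Z$ is finite on a neighbourhood of $[b,1]$. Write $\pi_\beta=f_d^\beta/Z(\beta)^d$ and $H=\log f_d$. Under $\pi_\beta$, $H$ has mean $d\psi'(\beta)$ and variance $d\psi''(\beta)$.

The analysis in [1] takes each chain to be in equilibrium at its randomly drawn temperature. To retain this property while the temperatures move, we include them in the state. Let $\rho$ be a probability measure on the set of ladders $[b,1]^N$. It may depend on $d$ and $b$ **but not on $f$**. Put

$$\Pi_f(d\boldsymbol\beta,d\mathbf x)\ \propto\ \rho(d\boldsymbol\beta)\prod_{j=1}^N f_d^{\beta_j}(x_j)\,dx_j. \tag{1}$$

A *$\rho$-sampler* is any process that has law $\Pi_f$ at every time, and in which each step changes only the states or only the temperatures. It need not be reversible or Markov. We call $(\beta_j,x_j)$ replica $j$, and regard a swap as an exchange of temperatures. Thus $MC^3$, reversible or not, has $\rho$ uniform on the permutations of one ladder.

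A *passage* is a journey of one replica from its last visit to $b$ to its next visit to $1$. Each round trip contains one passage, so we define the round trip rate by

$$R=\limsup_{T\to\infty}T^{-1}E(\text{number of passages completed in }T\text{ steps}).$$

If the ladder is fixed, or drawn once and kept, and $f$ is not a uniform density, then $1/R$ is polynomial in $d$ only if $N$ is at least of order $\sqrt{d/\log d}$ (Step 5 below). The difficulty with a moving ladder is that its marginal law under (1) carries the unknown factor $\exp\{d\sum_j\psi(\beta_j)\}$. We shall move the ladder along a path on which this factor is almost constant for a whole class of $f$ at once.

Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\sqrt{1-b^2}$ and $b$. Using the Jacobi function dn, define

$$B(\phi)=\operatorname{dn}\big(K\phi/\pi,\sqrt{1-b^2}\big),\qquad \kappa=\pi K'/K .$$

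The function $B$ is even and $2\pi$-periodic, and decreases from $1$ to $b$ on $[0,\pi]$. We describe an inverse temperature $B(\phi)$ by its *angle* $\phi\in[0,\pi]$. For $b=0.1$ we have $1/\kappa\approx0.75$, and $1/\kappa\sim2\pi^{-2}\log(4/b)$ as $b\to0$.

Choose an integer $1\le m\le N/2$. For $k=0,\dots,N$ put $\theta_k=k\pi/N$ and

$$G(\phi)=\left(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\right)^2,\qquad G_k(\phi)=1-\{1-G(\phi-\theta_k)\}\{1-G(\phi+\theta_k)\}.$$

The angles of our ladders are the $N$ roots in $[0,\pi]$ of

$$\cos N\phi=(-1)^k\,u\,G_k(\phi),\qquad 0\le u\le1. \tag{2}$$

Start at $k=0$, $u=1$, with replica 1 at angle $0$, and lower $u$ to $0$. For $k=1,\dots,N-1$ in turn, raise $u$ to $1$, so that two roots meet at $\theta_k$; let their replicas exchange roots, and lower $u$ to $0$. Finally take $k=N$ and raise $u$ to $1$. Each middle stage is a gradual swap, during which the other temperatures make compensating shifts. Along the whole path, replica 1 travels from $\beta=1$ to $\beta=b$.

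Let $L$ be the $\ell^1$ length of this path in $[b,1]^N$. Cut it into $S=\lceil L\sqrt d\,\rceil$ pieces of equal length, with endpoints $\boldsymbol\beta^0,\dots,\boldsymbol\beta^S$, and let $\rho$ be uniform on these ladders. Put $\delta_j^s=\sqrt d\,|\beta_j^{s+1}-\beta_j^s|$ and $\delta_j^{-1}=\delta_j^S=0$, so that $\sum_j\delta_j^s\le1$. Set

$$p_j^s=\tfrac14\big(\delta_j^{s-1}+\delta_j^s+1/N\big)\quad(j\ge2),\qquad p_1^s=1-\sum_{j\ge2}p_j^s\ \ge\ \tfrac14 .$$

At each iteration, the *sliding ladder algorithm* chooses one of two phases with equal probability:

- Local step
- Ladder step

In the **local step**, we pick one replica $j$ with probability $p_j^s$ and update $x_j$ with a kernel $P_\beta$, where $\beta=\beta^s_j$. We take $P_\beta$ to be reversible and positive semidefinite on $L^2(\pi_\beta)$. Lazy Random Walk Metropolis and lazy Additive TMCMC are examples.

In the **ladder step**, we propose $s'=s\pm1$ with equal probabilities. We reject if $s'\notin\{0,\dots,S\}$, and otherwise accept with probability

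$$\min\Big(1,\ \prod_{j=1}^N f_d(x_j)^{\beta_j^{s'}-\beta_j^s}\Big).$$

Both phases are reversible for (1), and we run the chain in stationarity. Given $s=0$, the state $x_1$ has exactly the target law $\pi_1$.

Our upper bounds involve a number $\tau=\tau_d\ge1$ such that

$$\sum_{t\ge0}\langle\xi,P_\beta^t\xi\rangle_{\pi_\beta}\le\tau\|\xi\|^2_{\pi_\beta} \tag{3}$$

for every $\beta\in[b,1]$ and every centred $\xi\in L^2(\pi_\beta)$ that is a function of $H$. This condition concerns only the autocorrelations of the log density, and it can hold for a kernel that never changes mode. The immediate local mixing assumed in [4, 5] gives $\tau=1$.

We estimate $\pi_1g$ by averaging $g(x_1)$ over the times at which $s=0$. Let $v(g)$ be the asymptotic variance of this estimate, by which we mean that of the time average of

$$U=\mathbf 1\{s=0\}\,(g(x_1)-\pi_1g)/\Pr(s=0).$$

Let $\tilde v(g)$ be the same quantity for *ideal simulated tempering* on the temperatures $\beta_1^0,\dots,\beta_1^S$. That chain knows every normalizing constant and has invariant law $\pi_{\beta_1^s}(dx_1)/(S+1)$. With equal probabilities it applies $P_{\beta_1^s}$ or makes a Metropolis move to $s\pm1$.

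Let $\kappa_f$ be the supremum of the $\sigma$ for which $\psi\circ B$ extends holomorphically to $|\operatorname{Im}\phi|<\sigma$. Since $Z$ is analytic and positive on $[b,1]$, we always have $\kappa_f>0$, for example for every finite normal mixture. Let $\mathcal Z$ be the class of densities for which $Z$ is finite and has no zeros in $\operatorname{Re}\beta>0$. It contains the normal, double exponential and logistic densities, and equal mixtures of disjoint translates of a Beta(2,2) density.

**Theorem 1** *Fix $b\in(0,1)$ and $c>0$, and use $N=\lceil c\log d\rceil$ chains.*

*(a) Suppose $c>1/\kappa$. There is a choice of $m$, not depending on $f$, such that for every $f\in\mathcal Z$, under (3) and for all large $d$, the sliding ladder algorithm satisfies*

$$1/R\le C\tau d,\qquad v(g)\le C\tau\,\tilde v(g)\quad\text{for all }g\in L^2(\pi_1).$$

*Here $C$ does not depend on $d$, $g$ or the local kernels. For any $\sigma>0$, the same statement holds with $\kappa$ replaced by $\sigma$ and $\mathcal Z$ by $\{f:\kappa_f\ge\sigma\}$.*

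*(b) Suppose $c<1/\kappa$. For every sequence of measures $\rho_d$ on $[b,1]^N$ there is a symmetric unimodal $f\in\mathcal Z$ such that, for infinitely many $d$, every $\rho_d$-sampler satisfies*

$$1/R\ge\exp\big(d^{\,1-c\kappa-o(1)}\big).$$

*(c) The exponent in (b) is best possible. For $c<1/\kappa$ and every $f\in\mathcal Z$, under (3), the sliding ladder algorithm with $m=1$ has $1/R\le\tau\exp\big(d^{\,1-c\kappa+o(1)}\big)$.*

## 2 Proof of the main theorem

We use one classical property of dn (Akhiezer (1990) [6]). The function $B$ maps the rectangle $0<\operatorname{Re}\phi<\pi$, $0<\operatorname{Im}\phi<\kappa$ conformally onto the fourth quadrant, and sends the corners $i\kappa,0,\pi,\pi+i\kappa$ to $\infty,1,b,0$.

By symmetry and periodicity, $B$ maps the strip $|\operatorname{Im}\phi|<\kappa$ holomorphically into the right half-plane. Hence $\kappa_f\ge\kappa$ for $f\in\mathcal Z$.

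The cosine maps the same rectangle conformally onto the lower half of the elliptical region $\{\cos\phi:|\operatorname{Im}\phi|<\kappa\}$. Schwarz reflection therefore gives a conformal map $\chi$ from the right half-plane onto that region. It is real on the positive axis and satisfies $\chi(B(\phi))=\cos\phi$.

Steps 1–4 prove (a) and (c), and Steps 5–8 prove (b). Constants $C$ never depend on $d$, $N$, $m$ or the local kernels.

**Step 1: the path exists and is short.** The function $G_k$ is an even trigonometric polynomial of degree at most $2m-2$, and $G_k(\theta_k)=1$. For $\phi\in[0,\pi]$, the distance from $\phi+\theta_k$ to $2\pi\mathbb Z$ is at least $|\phi-\theta_k|$. Thus

$$0\le G_k(\phi)\le\min\Big(1,\frac{2\pi^2}{m^2(\phi-\theta_k)^2}\Big).$$

The difference of the two sides of (2) is a polynomial of degree $N$ in $\cos\phi$. For $u<1$ its sign at $\theta_j$ is $(-1)^j$. It therefore has exactly one root $\phi_j(u)$ in each interval $(\theta_{j-1},\theta_j)$. This root is simple and continuous in $u$, and $\phi_j(0)=(j-\frac12)\pi/N$.

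If $\phi_j$ takes the same value at two values of $u$, then both $G_k$ and $\cos N\phi$ vanish there, and $\phi_j$ is constant. Otherwise $\phi_j$ is strictly monotone. In either case it extends continuously to $u=1$, where the numbers $\cos\phi_j(1)$ list the roots with multiplicity.

For $0<k<N$, both $G_k$ and $(-1)^k\cos N\phi$ attain the maximum value $1$ at $\theta_k$. So $\theta_k$ is a multiple root at $u=1$, which forces $\phi_k(1)=\phi_{k+1}(1)=\theta_k$. Likewise $\phi_1(1)=0$ when $k=0$, and $\phi_N(1)=\pi$ when $k=N$. The path is therefore as described. The temperature of replica 1 is strictly monotone along it, so the ladders $\boldsymbol\beta^s$ are distinct.

Let $\Delta_j=|\phi_j(1)-\phi_j(0)|\le\pi/(2N)$. Equation (2) gives

$$2N\Delta_j/\pi\le\sin N\Delta_j=G_k(\phi_j(1)).$$

For each $r\ge0$, at most two of the intervals $[\theta_{j-1},\theta_j]$ lie at distance $r\pi/N$ from $\theta_k$. Hence

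$$\sum_j\Delta_j\le\frac\pi N\Big\{1+\sum_{r\ge1}\min\Big(1,\frac{2N^2}{m^2r^2}\Big)\Big\}\le\frac Cm .$$

The path has $2N$ such legs, each coordinate is monotone on each leg, and $B$ is Lipschitz. So

$$L\le CN/m,\qquad S\le C(N/m)\sqrt d. \tag{4}$$

**Step 2: the normalizing constants almost cancel.** Put $n=N-2m+1$. The $n+1$ leading coefficients of the polynomial in Step 1 do not depend on $k$ or $u$. By Newton's identities, neither do the first $n$ power sums of the $\cos\phi_j$. Consequently

$$M_r=\sum_{j=1}^N\cos r\phi_j$$

is constant along the path for each $r\le n$.

For any $0<\sigma'<\kappa_f$ we have $\psi(B(\phi))=\sum_{r\ge0}\hat\psi_r\cos r\phi$ with $|\hat\psi_r|\le Ce^{-\sigma'r}$. The stationary probability $w_s$ of ladder $s$ is proportional to $\exp(d\sum_r\hat\psi_rM_r)$, and $|M_r|\le N$. Therefore

$$w_s\ge\frac{e^{-\omega}}{S+1},\qquad\text{where}\quad\omega=2dN\sum_{r>n}|\hat\psi_r|\le CdNe^{-\sigma'n}. \tag{5}$$

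This is the mechanism behind exponentially convergent quadrature (Trefethen and Weideman (2014) [7]). Approximating a log partition function to logarithmic degree in a zero-free region is the idea of Barvinok (2016) [8]. Particle configurations with their low Fourier modes held fixed were studied by Fan et al (1991) [9].

**Step 3: averaging out replicas.** Write $\mathcal E_\beta(F)=\langle F,(I-P_\beta)F\rangle_{\pi_\beta}$. By (3), the spectral theorem and the Cauchy–Schwarz inequality, every centred function $\xi$ of $H$ satisfies

$$\langle F,\xi\rangle_{\pi_\beta}^2\le\tau\,\mathcal E_\beta(F)\,\|\xi\|_{\pi_\beta}^2. \tag{6}$$

Fix $s<S$ and a set $J$ of replicas. Let $\mu=\bigotimes_{j\in J}\pi_{\beta_j^s}$ and $\mu'=\bigotimes_{j\in J}\pi_{\beta_j^{s+1}}$. Let $\mathcal E_j^s$ denote $\mathcal E_{\beta_j^s}$ applied in the variable $x_j$ and averaged over the other variables under their laws at ladder $s$. We claim that for $F\in L^2(\mu)$ and $F'\in L^2(\mu')$,

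$$(\mu F-\mu'F')^2\le C\int(F-F')^2d(\mu\wedge\mu')+C\tau\sum_{j\in J}\big\{p_j^s\mathcal E_j^s(F)+p_j^{s+1}\mathcal E_j^{s+1}(F')\big\}. \tag{7}$$

Let $\bar\eta^2=\max_{[b,1]}\psi''$, and let $a$ be the mass of $\mu\wedge\mu'$. Since $\sum_j(\delta_j^s)^2\le1$,

$$\sqrt{2a}\ge\int\sqrt{d\mu\,d\mu'}=\prod_{j\in J}\exp\Big[d\,\psi\Big(\frac{\beta_j^s+\beta_j^{s+1}}2\Big)-d\,\frac{\psi(\beta_j^s)+\psi(\beta_j^{s+1})}2\Big]\ge e^{-\bar\eta^2/8}.$$

The density of $\mu\wedge\mu'$ with respect to $\mu$ is

$$h=\min\Big(1,\exp\Big\{\text{const}+\sum_{j\in J}(\beta_j^{s+1}-\beta_j^s)H(x_j)\Big\}\Big).$$

Reveal the $x_j$ in order and write $h-a=\sum_{j\in J}h_j$ as a sum of martingale differences under $\mu$. With the other variables fixed, $h_j$ is a centred function of $H(x_j)$ with Lipschitz constant at most $\delta_j^s/\sqrt d$. Its variance in $x_j$ is thus at most $(\bar\eta\delta_j^s)^2$.

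Applying (6) in $x_j$ and then Jensen's inequality gives $|\mu(Fh_j)|\le\bar\eta\delta_j^s\{\tau\mathcal E_j^s(F)\}^{1/2}$. Put $\nu=(\mu\wedge\mu')/a$. Since $\sum_j\delta_j^s\le1$ and $\delta_j^s\le4p_j^s$,

$$a^2(\nu F-\mu F)^2=\Big(\sum_{j\in J}\mu(Fh_j)\Big)^2\le4\bar\eta^2\tau\sum_{j\in J}p_j^s\mathcal E_j^s(F).$$

The same argument bounds $\nu F'-\mu'F'$, because $\delta_j^s\le4p_j^{s+1}$. Finally $(\nu F-\nu F')^2\le\nu[(F-F')^2]$. These three bounds prove (7).

**Step 4: parts (a) and (c).** Let $Q$ be the transition kernel of the algorithm, and let $\mu_s=\bigotimes_{j=1}^N\pi_{\beta_j^s}$. For $F=F_s(\mathbf x)$, the Dirichlet form of $Q$ is

$$\mathcal E_Q(F)=\frac12\sum_{s,j}w_sp_j^s\mathcal E_j^s(F_s)+\frac14\sum_{s<S}\int(F_{s+1}-F_s)^2\,d(w_s\mu_s\wedge w_{s+1}\mu_{s+1}).$$

By (5),

$$\mathcal E_Q(F)\ge\frac{e^{-\omega}D(F)}{4(S+1)},\qquad D(F)=\sum_{s,j}p_j^s\mathcal E_j^s(F_s)+\sum_{s<S}\int(F_{s+1}-F_s)^2d(\mu_s\wedge\mu_{s+1}). \tag{8}$$

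First let $F$ be the probability of reaching $\{s=0\}$ before $\{s=S\}$. Then $F_0=1$, $F_S=0$, and $QF=F$ elsewhere. Since $(I-Q)F$ has mean zero,

$$\mathcal E_Q(F)=\int_{\{s=0\}}(1-QF)\,d\Pi_f=\int_{\{s=S\}}QF\,d\Pi_f .$$

The last integral is the probability that a passage of replica 1 begins at a given time. At most one such passage is unfinished at any time, so $R\ge\mathcal E_Q(F)$. Summing (7) over $s$, with $J=\{1,\dots,N\}$, gives

$$1/S\le\sum_{s<S}(\mu_sF_s-\mu_{s+1}F_{s+1})^2\le C\tau D(F).$$

Together with (4) and (8), this yields

$$1/R\le C\tau e^\omega(N/m)^2d. \tag{9}$$

Next let $F\in L^2(\Pi_f)$ be arbitrary, and let $\bar F_s(x_1)$ be its average over $x_2,\dots,x_N$ under $\mu_s$. The Dirichlet form of ideal simulated tempering is

$$\tilde{\mathcal E}(\bar F)=\frac1{S+1}\Big\{\frac12\sum_s\mathcal E_{\beta_1^s}(\bar F_s)+\frac14\sum_{s<S}\int(\bar F_{s+1}-\bar F_s)^2d(\pi_{\beta_1^s}\wedge\pi_{\beta_1^{s+1}})\Big\}.$$

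In the first sum, Jensen's inequality gives $\mathcal E_{\beta_1^s}(\bar F_s)\le\mathcal E_1^s(F_s)\le4p_1^s\mathcal E_1^s(F_s)$. In the second, apply (7) with $J=\{2,\dots,N\}$ at fixed $x_1$, and then integrate over $x_1$. A product of minima is at most the minimum of the products, so

$$\tilde{\mathcal E}(\bar F)\le C\tau D(F)/(S+1)\le C\tau e^\omega\mathcal E_Q(F).$$

Let $\tilde U$ be the counterpart of $U$ for simulated tempering. The inner products $\langle U,F\rangle$ and $\langle\tilde U,\bar F\rangle$, under the respective invariant laws, both equal $\pi_1[(g-\pi_1g)\bar F_0]$. Writing $\|U\|_{-1}^2=\sup_F\langle U,F\rangle^2/\mathcal E_Q(F)$, and similarly for $\tilde U$, we obtain

$$\|U\|_{-1}^2\le C\tau e^\omega\|\tilde U\|_{-1}^2.$$

The quantities $\|U\|_{-1}^2$ and $v(g)$ are the integrals of $1/(1-z)$ and $(1+z)/(1-z)$ against the spectral measure of $U$. Hence $v(g)\le2\|U\|_{-1}^2$. Positivity of the $P_\beta$ places the spectrum of simulated tempering in $[-\frac12,1]$, so $\tilde v(g)\ge\frac12\|\tilde U\|_{-1}^2$. Therefore $v(g)\le C\tau e^\omega\tilde v(g)$.

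For (a), suppose that $\kappa_f\ge\sigma$ and $c\sigma>1$. Take $m=\lceil\epsilon N\rceil$ with $\epsilon=\{1-1/(c\sigma)\}/4$. Then $N/m\le1/\epsilon$, $n\ge(1-2\epsilon)N-1$ and $(1-2\epsilon)c\sigma>1$. Choosing $\sigma'$ close to $\sigma$ in (5) gives $\omega\to0$, and both bounds follow. The case $f\in\mathcal Z$ is covered by $\sigma=\kappa$.

For (c), take $m=1$. Then (5) gives $\omega\le Cd^{1-c\sigma'}\log d$ for every $0<\sigma'<\kappa$, and (9) proves the claim.

**Step 5: an empty interval blocks passages.** Consider any $\rho$-sampler, and suppose that $\psi''\ge\underline\eta^2>0$ on $[b,1]$. Suppose also that, with probability at least $1-\epsilon$ under $\Pi_f$, no temperature lies in a given interval $(\alpha-\gamma,\alpha+\gamma)\subset[b,1]$. We claim that

$$R\le2N\big(\epsilon+e^{-\underline\eta^2d\gamma^2/2}\big). \tag{10}$$

Call replica $j$ *misplaced* if exactly one of the inequalities $\beta_j>\alpha$ and $H(x_j)>d\psi'(\alpha)$ holds. Given the ladder, $x_j$ has law $\pi_{\beta_j}$. If $|\beta_j-\alpha|\ge\gamma$, Markov's inequality for $e^{(\alpha-\beta_j)H}$ bounds the probability of being misplaced by

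$$\exp\big[-d\{\psi(\beta_j)-\psi(\alpha)-(\beta_j-\alpha)\psi'(\alpha)\}\big]\le e^{-\underline\eta^2d\gamma^2/2}.$$

A step that takes $\beta_j$ across $\alpha$ leaves $x_j$ unchanged, so the replica is misplaced either before or after that step. Every passage contains such a step, which proves (10).

A fixed ladder leaves an empty interval of length $(1-b)/(N+1)$. Taking $\epsilon=0$ gives the $\sqrt{d/\log d}$ bound stated in Section 1. For a moving ladder we must find a target that keeps some interval empty. From here on, constants depend only on $b$.

**Step 6: a family of targets.** Let $T_k$ be the Chebyshev polynomial of degree $k$. As a function of $z=(\beta-1)/(\beta+1)$, the map $\chi$ is a Riemann map of the unit disc onto a region with analytic boundary. It therefore extends holomorphically across the unit circle. On the closed elliptical region we have $|T_k'|\le k^2e^{\kappa k}$, because $T_k'(\cos\phi)=k\sin k\phi/\sin\phi$. Hence $\Gamma_k(\beta)=T_k(\chi(\beta))-T_k(\chi(\infty))$ satisfies

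$$|\Gamma_k(\beta)|+|\Gamma_k'(\beta)|\le Ck^2e^{\kappa k}/|\beta+1|,\qquad\operatorname{Re}\beta>0.$$

Apply the Paley–Wiener theorem for the Hardy space $H^2$ of the half-plane to $\Gamma_k$ and $\Gamma_k'$. It gives a real function $q_k$ with

$$\Gamma_k(\beta)=\int_0^\infty e^{-\beta y}q_k(y)\,dy,\qquad\|q_k\|_1\le\|(1+y)q_k\|_2\le Ck^2e^{\kappa k}.$$

Put $\epsilon_k=\epsilon_0k^{-4}e^{-\kappa k}$ for $k\ge1$, with $\epsilon_0>0$ so small that $\sum_k\epsilon_k\|q_k\|_1\le\log\frac32$. For a sequence $t=(t_k)$ with $|t_k|\le\epsilon_k$, set

$$q=\sum_{k\ge1}t_kq_k,\qquad\Omega(y)=1+\int_0^y\sum_{i\ge1}\frac{q^{*i}(y')}{i!}\,dy',$$

where $q^{*i}$ is the $i$-fold convolution. Then $\frac12\le\Omega\le\frac32$, and the Laplace transform of $\Omega$ is $\beta^{-1}\exp\{\sum_kt_k\Gamma_k(\beta)\}$.

Let $A=\int_0^\infty e^{-y}\Omega(y)dy$. Define $V(x)\ge0$ by $\int_0^{V(x)}\Omega=2A|x|$, and put $f_t=e^{-V}$. A change of variables gives

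$$Z_t(\beta)=\int f_t^\beta=\frac1{A\beta}\exp\Big\{\sum_kt_k\Gamma_k(\beta)\Big\},\qquad Z_t(1)=1. \tag{11}$$

Thus $f_t$ is a symmetric unimodal density in $\mathcal Z$. Under $f_t^\beta/Z_t(\beta)$, the density of $V$ is at least $\frac13\beta e^{-\beta y}$. It follows that $\psi_t''(\beta)=\operatorname{Var}V\ge1/(3\beta^2)\ge\frac13$ on $[b,1]$.

**Step 7: a random target pins the moments of the ladder.** By (11), the law of the ladder under $\Pi_{f_t}$ is proportional to

$$\rho(d\boldsymbol\beta)\prod_j\beta_j^{-d}\ \exp\Big\{d\sum_kt_kM_k(\boldsymbol\beta)\Big\}, \tag{12}$$

where $M_k=\sum_j\cos k\phi_j$ as before. Take the $t_k$ independent and uniform on $[-\epsilon_k,\epsilon_k]$. Forcing concentration by a random perturbation and convexity is a device from spin glass theory (Ghirlanda and Guerra (1998) [10]). Put

$$\zeta=\frac1{64N^2},\qquad\lambda=\frac{d\epsilon_N\zeta}{8N^2}.$$

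Fix $k\le N$ and all coordinates of $t$ other than $t_k$. Let $\bar M_k(u)$ be the mean of $M_k$ under (12) with $dt_k$ replaced by $u\in\mathbb R$. This function is nondecreasing and takes values in $[-N,N]$, so

$$\int_{\mathbb R}\{\bar M_k(u+\lambda)-\bar M_k(u-\lambda)\}\,du\le4\lambda N.$$

The density of $u_k=dt_k$ is at most $1/(2d\epsilon_N)$. By Markov's inequality and a union bound, the event

$$\mathcal A_d=\big\{t:\ \bar M_k(u_k+\lambda)-\bar M_k(u_k-\lambda)\le\zeta/2\ \text{ for all }k\le N\big\}$$

has probability at least $1-4\lambda N^2/(d\epsilon_N\zeta)=\frac12$.

Fix $t\in\mathcal A_d$. Under (12), for either sign,

$$\log Ee^{\pm\lambda(M_k-EM_k)}=\int_{u_k}^{u_k\pm\lambda}\{\bar M_k(u)-\bar M_k(u_k)\}\,du\le\lambda\zeta/2 .$$

Let $\mathcal G$ be the set of ladders with $|M_k-EM_k|\le\zeta$ for all $k\le N$. Another application of Markov's inequality gives

$$\Pr(\boldsymbol\beta\notin\mathcal G)\le2Ne^{-\lambda\zeta/2}=2N\exp\big(-2^{-16}\epsilon_0\,dN^{-10}e^{-\kappa N}\big). \tag{13}$$

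**Step 8: all ladders in $\mathcal G$ miss a common interval.** This is trivial if $\mathcal G$ is empty, so assume it is not. Associate with each ladder the palindromic polynomial

$$Y(z)=\prod_{j=1}^N(1-2z\cos\phi_j+z^2).$$

For $|z|<1$ it equals $\exp(-2\sum_{k\ge1}M_kz^k/k)$. Let $\|\cdot\|$ denote the supremum norm on the unit circle.

Fix one ladder in $\mathcal G$, with polynomial $Y$, and let $\tilde Y$ come from any other ladder in $\mathcal G$. Up to order $N$, the Taylor coefficients of $\tilde Y-Y$ agree with those of $Y(e^W-1)$, where

$$W(z)=-2\sum_{k\le N}(\tilde M_k-M_k)z^k/k,\qquad\|W\|\le4N\zeta=\frac1{16N}.$$

The constant coefficient is zero. By Cauchy's estimate, each of the next $N$ coefficients has modulus at most $\|Y\|/(15N)$. The palindromic symmetry determines the remaining coefficients, so $\|\tilde Y-Y\|\le\frac2{15}\|Y\|$.

Now $e^{-iN\phi}Y(e^{i\phi})$ is a real even trigonometric polynomial of degree $N$. By Bernstein's inequality its derivative is bounded by $N\|Y\|$. Thus $|Y(e^{i\phi})|\ge\frac12\|Y\|$ on some interval $I\subset[0,\pi]$ of length $1/(2N)$. No $\tilde Y(e^{i\phi})$ can vanish there, so no ladder in $\mathcal G$ has an angle in $I$.

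The interval $\cos I=\chi(B(I))$ has length at least $1-\cos(1/(2N))$, and $\chi$ is Lipschitz on $[b,1]$. Hence $B(I)$ has length at least $1/(CN^2)$. Apply (10) to this interval, with $\underline\eta^2=\frac13$ and with $\epsilon$ given by (13). For every $d$ and $N$, every $t\in\mathcal A_d$ and every $\rho$-sampler for $f_t$,

$$1/R\ \ge\ \frac1{6N^2}\exp\Big(\frac{d\,e^{-\kappa N}}{CN^{10}}\Big). \tag{14}$$

The law of $t$ does not depend on $d$, and each $\mathcal A_d$ has probability at least $\frac12$. By the reverse Fatou lemma, some $t$ belongs to infinitely many of these events. For this $f_t$ and $N=\lceil c\log d\rceil$, (14) is the assertion of (b). $\blacksquare$

When $\tau=1$, optimally spaced $MC^3$ and ideal simulated tempering both spend order $d$ single-chain updates per round trip ([4, 5]; Roberts and Rosenthal (2014) [11]). Part (a) achieves this order with $O(\log d)$ chains and without the weights that simulated tempering needs. The gain is in the number of chains that must be stored and equilibrated. We claim no gain in total work, and our algorithm updates its chains one at a time, whereas $MC^3$ can update them in parallel.

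Steps 2–4 use the product form only through the bounds on $\hat\psi_r$ and $\psi''$. So the bounds in (a) also hold, for a large enough $c$, for any sequence of targets whose functions $d^{-1}\log\int f_d^\beta$ extend holomorphically, with a uniform bound, to a fixed complex neighbourhood of $[b,1]$.

Part (b) concerns samplers of the form (1), and several known methods reduce the number of chains by leaving that class. One can use weights computed from the target (Geyer and Thompson (1995) [12]; Stojkova and Campbell (2019) [13]). One can accept or reject a whole non-equilibrium heating and cooling trajectory (Neal (1996) [14]; Ballard and Jarzynski (2009) [15]). One can also transform the states during a swap (Hasenbusch and Schaefer (2010) [16]). Theorem 1 determines what randomness of the spacings achieves without these devices. It assumes stationarity and leaves the boundary case $c=1/\kappa$ open.
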